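\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Critical Number of Agents in Variational Collision Avoidance on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many agents with random boundary positions and velocities can be kept a distance $r$ apart on a complete Riemannian $n$-manifold, at a bounded acceleration energy per agent, when any fixed small fraction of them may be left out. We show that the energy stays bounded for $s=r^{-\beta}$ agents whenever $\beta<n-\frac38$, and that for $n-\frac38\le\beta<n$ it is at most $(sr^n)^{8/3}/r$ up to logarithms. We also prove a matching lower bound, up to a factor $r^{o(1)}$, whenever the Kakeya conjecture holds in $\R^{n+1}$. By the theorem of Wang and Zahl, the critical exponent on every complete surface is therefore $13/8$.
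\end{abstract}

\section{Introduction}

Curves that minimize the squared covariant acceleration are a standard way to join prescribed positions and velocities on a Riemannian manifold \cite{CS,NHP}. When several agents share the manifold, a repulsive potential can be added to the energy to keep them apart \cite{ABBCC}. Goodman and Colombo \cite{GC} proved that the resulting functional has minimizers. They also showed that, given one collision-free reference trajectory, the potential can be tuned so that every minimizer is safe. Their guarantee is expressed through the energy of the reference trajectory. This leaves open how large that energy must be when there are many agents.

For the same energy in Euclidean space, Kamm, Terpin and D'Andrea have characterized the optimal rest-to-rest motion of two agents \cite{KTD1} and computed motions of very large fleets \cite{KTD2}. Scaling laws are known for related problems: the rearrangement time of robots with bounded speed \cite{DFKMS}, the transfer time of cooperating vehicles \cite{SDF}, and the critical speed of one vehicle among fixed random obstacles \cite{KF}. We know of no earlier scaling law for the acceleration energy of a team with prescribed, disordered velocities.

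A heuristic shows what is at stake. Let $s$ agents move with speeds of order one in a region of size one, and let $\varphi=sr^n$. Each of them must dodge another about once in every time $\ell=r/\varphi$, and a dodge costs $r^2/\ell^3$. Dodging throughout the trip has bounded cost up to $s=r^{-(n-1/2)}$. The first dodge alone has bounded cost up to $s=r^{-(n-1/3)}$. Neither exponent is the right one. There is a lattice of uniform motions that never collide with one another, and the agents can reach it in a time $\tau$ at cost $r/\tau^2$. They need to dodge only until then, and
\[
\min_\tau\Big(\frac{r}{\tau^2}+\frac{\tau r^2}{\ell^4}\Big)\asymp\frac{\varphi^{8/3}}{r}.
\]

We prove that this is the true cost. The paper has three contributions. (i) In every dimension $n\ge2$ we construct collision-free trajectories whose energy per agent is at most a constant plus $\varphi^{8/3}/r$, the latter up to logarithms. (ii) We show that no coordination does better by a power of $r$, provided that Kakeya sets in $\R^{n+1}$ have full dimension. For $n=2$ this hypothesis is the theorem of Wang and Zahl \cite{WZ}. For $n=3$ it is the main result of the recent preprint \cite{OAI}. For $n\ge4$ our lower bound is conditional. (iii) We transfer both bounds to the safe minimizers of the functional in \cite{GC}.

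Several ingredients are borrowed. Dense non-colliding families of uniform motions appear in the cylinder packings of Kuperberg \cite{Kup} and in the work of Benjamini, Shamov and Weiss \cite{BSW}. We need a family that is dense in position and velocity jointly, and we take it from a quaternion division algebra. Such lattices are classical, and their non-vanishing determinant is used in space-time coding \cite{BR}. Routing through a random intermediate point is due to Valiant and Brebner \cite{VB}. The counting argument in the lower bound is a weighted form of the container method of Kleitman and Winston \cite{KW}.

Section \ref{sec:back} collects the background. Section \ref{sec:problem} states the problem and the main result, Theorem \ref{main}. The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:cons} treats artificial potentials, uniform bounds on the acceleration, and two examples.

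\section{Charts, Lines and Kakeya Sets}\label{sec:back}

Let $Q$ be a complete connected Riemannian manifold of dimension $n\ge2$, with distance $d$ and covariant acceleration $D^2q/dt^2$. The complement $O$ of the cut locus of a point has full measure. It is diffeomorphic to a star-shaped open set, and hence to $\R^n$. We identify $O$ with $\R^n$ and write $|\cdot|$ for the Euclidean norm. On each compact subset of $O$,
\begin{equation}\label{chart}
C^{-1}|x-y|\le d(x,y)\le C|x-y|,\qquad \Big|\frac{D^2q}{dt^2}-\ddot q\Big|\le C|\dot q|^2,
\end{equation}
and the Riemannian norm $\|\cdot\|$ is comparable to $|\cdot|$.

A \textit{line} is a uniform motion $z(t)=x+tv$ in a Euclidean space. We identify it with the pair $(x,v)$, so that lines form a vector space. A \textit{$\delta$-cube} is a half-open cube of the standard grid of mesh $\delta$. For a set $G$ of lines in $\R^n$, let $N_\delta(G)$ be the least number of balls of radius $\delta$ covering $\{(t,z(t)):0\le t\le1,\ z\in G\}$.

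The Kakeya conjecture in $\R^{n+1}$ is the following statement.
\begin{quote}
$(K_{n+1})$ Every compact subset of $\R^{n+1}$ containing a unit segment in each direction has Hausdorff dimension $n+1$.
\end{quote}
The statement $(K_3)$ is \cite[Theorem 1.1]{WZ}, and $(K_4)$ is contained in \cite[Theorem 1.1]{OAI}. We need a discrete form. Reductions of this kind are standard, and we include one for completeness.

\begin{lemma}\label{kakeya}
Assume $(K_{n+1})$ and fix $M,\epsilon>0$. For all small $\delta$, every set of lines $G\subset[-M,M]^{2n}$ whose velocities lie in distinct $\delta$-cubes satisfies $N_\delta(G)\ge\delta^{\epsilon-1}|G|$.
\end{lemma}

\textit{Proof:} Suppose that the inequality fails for arbitrarily small $\delta$, and let $G$ be a counterexample. Add to all its velocities one random vector of $\delta\Z^n\cap[-M-2,M+2]^n$. This is a bounded shear of space-time, so it increases $N_\delta$ by at most a bounded factor. A given $\delta$-cube meeting $[-1,1]^n$ receives a velocity with probability at least $c|G|\delta^n$. Hence a union $H$ of $O(\log(1/\delta)/(|G|\delta^n))$ suitable copies has a velocity in every such cube, and $N_\delta(H)\le\delta^{\epsilon/2-n-1}$.

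Take such sets $H_k$ at rapidly decreasing scales $\delta_k$, and form the compact set of lines
\[
H_\infty=\Big\{\sum_{k\ge1}\delta_1\cdots\delta_{k-1}\,z_k:\ z_k\in H_k\Big\}.
\]
By successive approximation, every vector of $[-1,1]^n$ is the velocity of a line of $H_\infty$. The terms after the $k$th contribute $O(\delta_k)$. Once $z_1,\dots,z_{k-1}$ are fixed, the graphs of the $k$th partial sums are the images of those of $H_k$ under an affine map with bounded Lipschitz constant. Thus
\[
N_{\delta_k}(H_\infty)\le C|H_1|\cdots|H_{k-1}|\,\delta_k^{\epsilon/2-n-1}\le\delta_k^{\epsilon/4-n-1}
\]
if the scales decrease fast enough. Finitely many rotated copies of the union of the graphs then contradict $(K_{n+1})$.\hfill$\square$

\section{Variational Collision Avoidance for Large Teams}\label{sec:problem}

Fix $T>0$, $\alpha\in(0,1)$ and $\beta\in(0,n)$. Fix also a probability measure $\mu$ on $TQ\times TQ$ whose two marginals are absolutely continuous. No other condition is imposed on $\mu$. For instance, the final state may be independent of the initial state, or it may be its image under the geodesic flow.

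For a tolerance $r>0$, consider a set $\mathcal V$ of $s=\lfloor r^{-\beta}\rfloor$ agents. Their boundary data $((q_i^0,v_i^0),(q_i^T,v_i^T))$ are drawn independently from $\mu$. Let $\Omega_i$ be the set of $H^2$ curves $q_i:[0,T]\to Q$ with these boundary positions and velocities. A family $q=(q_i)_{i\in\mathcal U}$, with $\mathcal U\subset\mathcal V$, \textit{avoids collision with tolerance $r$} if $d(q_i(t),q_j(t))\ge r$ for all $t$ and all distinct $i,j\in\mathcal U$. Its energy is
\[
J_0(q)=\frac12\sum_{i\in\mathcal U}\int_0^T\Big\|\frac{D^2q_i}{dt^2}\Big\|^2dt .
\]

A property holds \textit{with high probability} if it holds on an event whose probability tends to $1$ as $r\to0$. When $\beta>n/2$, with high probability some two agents start within distance $r$ of each other. Some agents must therefore be left out.

\vspace{.2cm}
\textit{Problem:} Find the order of magnitude, as $r\to0$, of
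\[
m_\alpha=\frac1s\inf\big\{J_0(q):\ |\mathcal U|\ge\alpha s,\ q_i\in\Omega_i,\ q\text{ avoids collision with tolerance }r\big\}.
\]

Throughout the paper we put $L=\log(1/r)$ and
\[
\varphi=r^{\min\{n-\beta,\,2/3\}},\quad \ell=\frac r\varphi,\quad \tau=r\varphi^{-4/3},\quad\theta=\varphi^{2/3},\quad b=\theta\tau,\quad E=\frac{\varphi^{8/3}}r .
\]
The cap $2/3$ serves only to keep $\tau$ small. Each of $r,b,\ell,\tau,1$ is smaller than the next by a positive power of $r$, and
\begin{equation}\label{scales}
b\theta=r,\qquad E=\frac{\theta^2}{\tau}=\frac r{\tau^2}=\frac{\tau r^2}{\ell^4},\qquad s\,r^{n-1}\ell\le1.
\end{equation}
For $\beta\ge n-\frac23$ we have $sr^{n-1}\ell\to1$ and $\varphi\sim sr^n$. The letters $c,C$ denote positive constants independent of $r$, and $r$ is always assumed to be small.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] With high probability, $m_\alpha\le C+L^CE$. In particular $m_\alpha\le C$ if $\beta<n-\frac38$.
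\item[(ii)] Assume $(K_{n+1})$, which holds for $n=2$, and let $\beta>n-\frac38$. For every $\epsilon>0$, with high probability, $m_\alpha\ge r^\epsilon E$. Consequently
\[
m_\alpha=r^{-\frac83\left(\beta-n+\frac38\right)+o(1)},
\]
where $o(1)$ tends to zero in probability.
\end{enumerate}
\end{theorem}

The exponent does not depend on the metric, on $\mu$, or on $\alpha$. Above the threshold, even the most favorable one percent of the agents cannot be kept apart at bounded energy per agent.

\section{Construction of collision-free trajectories}\label{sec:upper}

Each agent will first choose a reference path without looking at the others. These paths come close only rarely, and small offsets then remove the remaining collisions. In this section
\[
\rho=L^2r,\qquad R=L^3r,\qquad w=L^{-3n}\ell .
\]
Thus $R\le w$, and \eqref{scales} gives
\begin{equation}\label{rare}
R^{n-1}w\le\frac1{sL^3}.
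\end{equation}
We fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

\subsection{A lattice of non-colliding lines}

\begin{lemma}\label{lattice}
For each $p\ge1$ there is a full lattice $\Lambda$ in the space of lines in $\R^{2p}$, of covolume at most $CR^{2p}$, with the following properties.
\begin{enumerate}
\item[(a)] $|\lambda(t)|\,|\dot\lambda|\ge R$ for all $t\in\R$ and all $\lambda\in\Lambda\setminus\{0\}$.
\item[(b)] For all $t\in\R$ and $h>0$, the set
\[
B(t,h)=\{e:\ |e(t)|\le C\sqrt{Rh},\ \ |\dot e|\le C\sqrt{R/h}\}
\]
contains a Borel fundamental domain of $\Lambda$ and a nonzero element of $\Lambda$.
\end{enumerate}
Here $C$ depends only on $p$.
\end{lemma}

\textit{Proof:} By taking direct sums it suffices to treat $p=1$. Let $\Lambda$ consist of the lines
\[
x=\sqrt R\,(a_1+a_2\sqrt3,\ -a_3+a_4\sqrt3),\qquad v=\sqrt R\,(a_3+a_4\sqrt3,\ a_1-a_2\sqrt3),
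\]
with $a\in\Z^4$. Its covolume is a constant times $R^2$, and
\[
\det(x+tv,v)=R\,(a_1^2+a_3^2-3a_2^2-3a_4^2).
\]
If this vanishes, reduction modulo $3$ shows that $3$ divides $a_1,a_3$, and then also $a_2,a_4$. By descent, $a=0$. This proves (a).

The map $z\mapsto(z(t)/\sqrt{Rh},\ \dot z\sqrt{h/R})$ sends $\Lambda$ to a lattice in $\R^4$ whose covolume is an absolute constant. By (a), its nonzero vectors have length at least $\sqrt2$. Minkowski's second theorem then bounds all its successive minima, and hence its covering radius, by an absolute constant. This proves (b).\hfill$\square$

\vspace{.2cm}
We call the elements of $\Lambda$ \textit{sites}. All sites occupied by agents will have speed at most $C$. By (a), two distinct such sites are at all times at distance at least $cR>3\rho$. In particular, a ball of radius $R$ contains boundedly many of them at any time.

Suppose that a random line in $\R^{2p}$ has bounded density and bounded support. Write it as $\lambda+e$, with $\lambda\in\Lambda$ and $e$ in a fundamental domain $F$ on which $|\dot e|\le C$. Then $(\lambda,e)$ has bounded density with respect to counting measure times Lebesgue measure. Summing first over $\lambda$ and then integrating over $F$, we get
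\begin{equation}\label{sum}
\Prob\big(|\lambda(t)+\Psi(e)-y|\le R\big)\le CR^{2p}
\end{equation}
for every measurable $\Psi$, every $t$ and every $y$.

When $n$ is odd, one coordinate is left over, and agents on the same site can still collide along it. We will sort the agents so that those on one site have nearly the same velocity in that coordinate. The next lemma provides the sorting moves. Put $\tau_1=L^2\tau$, and let $j_*$ be the largest integer with $2^{j_*+1}\tau_1\le1$. Note that $1\le j_*\le CL$.

\begin{lemma}\label{sorting}
There is a homomorphism $\omega:\Lambda\to\R/\Z$ with the following property. For each $1\le j\le j_*$ there are a time $t_j\in[2^j\tau_1,\frac32 2^j\tau_1]$ and a site $\lambda_j\in B(t_j,\tau)$ such that $\omega(\lambda_j)$ has a representative $\omega_j\in[2^{-j-1},2^{-j}]$.
\end{lemma}

\textit{Proof:} For each $t$ choose a nonzero site $\lambda^t\in B(t,\tau)$. By Lemma \ref{lattice}(a),
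\[
|\lambda^t(t)|^2\le CR\tau\le C\tau|\lambda^t(t)|\,|\dot\lambda^t|,
\]
so $|\lambda^t(t)|\le C\tau|\dot\lambda^t|$. This inequality is unchanged when the line is multiplied by a scalar. If $\lambda^t$ and $\lambda^{t'}$ are proportional, it follows that $|t-t'|\le2C\tau$. The $j$th interval therefore contains at least $c2^jL^2$ times whose sites are pairwise linearly independent.

Choose $\omega$ from Haar measure on $\mathrm{Hom}(\Lambda,\R/\Z)$. Its values at these sites are uniform and pairwise independent. The expected number of values in $[2^{-j-1},2^{-j}]$ is at least $cL^2$. By Chebyshev's inequality, the probability that there is none is at most $CL^{-2}$. A union bound over $j$ finishes the proof.\hfill$\square$

\subsection{Reference paths}

A \textit{reference path} is a random continuous curve $\gamma:[0,S]\to\R^n$, where $S$ is a fixed integer, which is smooth on each \textit{stage} $[k-1,k]$ and satisfies $|\gamma|,|\dot\gamma|\le C$. Two curves have an \textit{encounter} on an interval if their distance is at most $3\rho$ at some time in it.

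\begin{definition}
Let $\gamma'$ be an independent copy of $\gamma$. A deterministic interval $I$ inside one stage is \emph{good} if, almost surely:
\begin{enumerate}
\item[(G1)] conditionally on $\gamma'$, an encounter on $I$ has probability at most $1/(sL)$;
\item[(G2)] if there is an encounter on $I$, then $|\ddot\gamma-\ddot\gamma'|\le\rho/|I|^2$ throughout $I$.
\end{enumerate}
\end{definition}

We will often use the following criterion. Suppose that
\begin{equation}\label{spread}
\Prob(|\gamma(t)-y|\le R)\le CR^n\qquad\text{for all }y\in\R^n
\end{equation}
at every $t\in I$, and that on $I$ we always have
\begin{equation}\label{short}
|I|\,|\dot\gamma|\le Cw,\qquad |I|^2|\ddot\gamma|\le\rho/2 .
\end{equation}
Then $I$ is good. Indeed, (G2) is immediate. An encounter forces $|\gamma-\gamma'|\le R$ at one of $O(w/R)$ equally spaced times, so (G1) follows from \eqref{rare}.

\begin{proposition}\label{reference}
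Let $(x^0,v^0)$ and $(x^1,v^1)$ be random states in $\R^{2n}$, not necessarily independent. Suppose that each has bounded density, bounded support, and speed at most $1/4$. Then there is a reference path with these initial and final states, and a partition of $[0,S]$ into good intervals $I_1,\dots,I_N$ of length at least $w/2$, such that
\[
|\ddot\gamma|\le L^C\frac r{\ell^2},\qquad \int_0^S|\ddot\gamma|^2dt+\rho^2\sum_{k=1}^N|I_k|^{-3}\le C+L^CE .
\]
Derivatives are taken within the stages.
\end{proposition}

\textit{Proof:} Let $X$ be uniform in $[0,1]^n$ and independent of the two states. It suffices to construct a path from the state $(x^0,v^0)$ to the point $X$. We then do the same from $(x^1,-v^1)$ and append that path with time reversed. Write $z(t)=x^0+tv^0$.

\vspace{.2cm}
\textit{Step 1: reaching the lattice when $n=2p$.} Write $z=\lambda+e$, with $e$ in a fundamental domain contained in $B(0,\tau)$. On the first stage put
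\[
\gamma(t)=\lambda(t)+(1-\chi(t/\tau))\,e(t).
\]
This curve has the required initial state, and \eqref{sum} gives \eqref{spread}. On $[0,\tau]$,
\begin{equation}\label{jump}
|\dot\gamma-v^0|\le C\sqrt{R/\tau}=CL^{3/2}\theta,\qquad |\ddot\gamma|\le C\sqrt{R/\tau^{3}}=CL^{3/2}r/\ell^2 .
\end{equation}
Cut $[0,\tau]$ into intervals with lengths in $[w/2,w]$. They satisfy \eqref{short}, so they are good.

The single interval $[\tau,1]$ is good as well. On it $\ddot\gamma=0$, and an encounter requires the two paths to occupy the same site, which has conditional probability at most $CR^n$. By \eqref{scales}, this stage contributes at most $C+L^C\tau r^2/\ell^4=C+L^CE$ to the quantity in the statement.

\vspace{.2cm}
\textit{Step 2: reaching the lattice when $n=2p+1$.} Let a bar denote the first $2p$ coordinates, and write $\bar z=\lambda+e$ as before. The last coordinate moves freely: $\gamma_n(t)=x_n^0+tv^0_n$. Let $u_0\in[-\frac12,\frac12)$ represent $v_n^0-\omega(\lambda)$ modulo $1$. For $1\le j\le j_*$, let $k_j$ be the integer nearest to $u_{j-1}/\omega_j$, with ties rounded down, and put $u_j=u_{j-1}-k_j\omega_j$. By induction, $|u_j|\le2^{-j-1}$ and $|k_j|\le2$. Define
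\[
\bar\gamma(t)=\lambda(t)+(1-\chi(t/\tau))\,e(t)+\sum_{j=1}^{j_*}k_j\,\chi\Big(\frac{t-t_j}\tau\Big)\lambda_j(t),\qquad 0\le t\le1 .
\]
The velocity differs from $v^0$ by at most $Cj_*L^{3/2}\theta=o(1)$.

For fixed $\lambda$, the map $v^0_n\mapsto u_0$ is injective and preserves length. Hence $(\lambda,e,u_0,\gamma_n(t))$ has bounded density. Moreover, $\bar\gamma(t)-\lambda(t)$ depends only on $(e,u_0)$. Summing first over $\lambda$, as in \eqref{sum}, gives
\begin{equation}\label{column}
\Prob\big(|\bar\gamma(t)-\bar y|\le R,\ |\gamma_n(t)-y_n|\le H\big)\le CR^{n-1}H\qquad(H>0).
\end{equation}
In particular \eqref{spread} holds.

Put $t_0=0$ and $t_{j_*+1}=1$. The intervals $[t_j,t_j+\tau]$, $0\le j\le j_*$, are disjoint, and the acceleration bound in \eqref{jump} holds on each. We cut them as in Step 1. Together they contribute at most $L^CE$.

The remaining interval $[t_j+\tau,t_{j+1}]$ has length comparable to $2^j\tau_1$. Cut it into intervals with lengths in $[2^{j-1}w,2^jw]$. On these $\ddot\gamma=0$, and $\bar\gamma$ is the site $\lambda+\sum_{i\le j}k_i\lambda_i$. The image of this site under $\omega$ is $v_n^0-u_j$ modulo $1$.

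If $\gamma$ and $\gamma'$ have an encounter on such an interval, they occupy the same site. Then $\dot\gamma_n-\dot\gamma_n'\equiv u_j-u_j'$ modulo $1$. Since $|\dot\gamma_n-\dot\gamma'_n|\le\frac12$, this gives $|\dot\gamma_n-\dot\gamma_n'|\le2^{-j}$. At the left endpoint of the interval we thus have $\bar\gamma=\bar\gamma'$ and $|\gamma_n-\gamma_n'|\le3\rho+w\le2w$. By \eqref{column} and \eqref{rare}, the interval is good. These intervals contribute at most
\[
C\rho^2\sum_{j\ge0}\frac{\tau_1}{w}\,(2^jw)^{-3}\le L^CE .
\]

\textit{Step 3: smoothing the position.} On the second stage, move with constant velocity by an independent vector that is uniform in the ball of radius $R$. Conditioning on this vector shows that \eqref{spread} persists. The whole stage satisfies \eqref{short}, so it is one good interval. By \eqref{spread} at time $1$, the endpoint has bounded density.

\vspace{.2cm}
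\textit{Step 4: moving two coordinates.} Suppose that the current point has bounded density and bounded support. We show how to move two of its coordinates to an independent uniform point of $[0,1]^2$, while the others stay fixed.

Let $\zeta$ be the planar line passing through the old pair at time $0$ and the new pair at time $1$. Together with the fixed coordinates, it has bounded density and bounded support. Use Lemma \ref{lattice} with $p=1$ to write $\zeta=\lambda+e$, with $e$ in a fundamental domain contained in $B(0,1)$. In three stages, each with constant velocity, move along
\[
\zeta(0)\ \longrightarrow\ \lambda(0)\ \longrightarrow\ \lambda(1)\ \longrightarrow\ \zeta(1).
\]
The argument for \eqref{sum}, followed by integration over the fixed coordinates, gives \eqref{spread} throughout.

The middle stage is one good interval. Indeed, an encounter forces the two paths to share a site, so their distance is constant, and \eqref{spread} and \eqref{rare} apply. On the other two stages the speed is at most $C\sqrt R$. Cut each into $\lceil\sqrt R/w\rceil$ equal intervals, which satisfy \eqref{short}. The three stages contribute at most
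\[
C\rho^2(1+R^2/w^4)\le L^C(r^2+\varphi^4)=o(1).
\]
The endpoint again has bounded density and bounded support.

Apply this move to the coordinates $(k,k+1)$ for $k=1,\dots,n-1$. Each time, send coordinate $k$ to $X_k$. Send coordinate $k+1$ to a fresh uniform value, except in the last move, where it goes to $X_n$. The path then ends at $X$.\hfill$\square$

\subsection{Removing the encounters}

The next proposition contains Theorem \ref{main}(i).

\begin{proposition}\label{upper}
With high probability, there are $\mathcal U\subset\mathcal V$ with $|\mathcal U|\ge\alpha s$ and $C^1$ piecewise smooth curves $q_i\in\Omega_i$, $i\in\mathcal U$, which avoid collision with tolerance $3r$ and satisfy
\[
\int_0^T\Big\|\frac{D^2q_i}{dt^2}\Big\|^2dt\le C+L^CE,\qquad \Big\|\frac{D^2q_i}{dt^2}\Big\|\le C+L^C\frac r{\ell^2}.
\]
\end{proposition}

\textit{Proof:} Choose a relatively compact Borel set $Z\subset TO\times TO$ with $\mu(Z)>\alpha$ such that both marginals of $\mu|_Z$ have bounded densities. Rescale the chart so that the speeds in $Z$ are at most $1/4$. Keep only the agents with data in $Z$. With high probability there are $(\mu(Z)+o(1))s$ of them. Conditionally on which agents they are, their data are independent and identically distributed. Give them independent reference paths $\gamma_i$ from Proposition \ref{reference}.

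By (G1), a given agent has encounters with $L$ or more others on a given interval with probability at most $L^{-L}$. Since $sN\le r^{-C}$, with high probability this never happens. The expected number of agents having an encounter on $I_1$ or $I_N$ is at most $2s/L$. Remove those agents. By Markov's inequality, with high probability at least $\alpha s$ remain. From now on the reference paths are fixed.

Write $I_k=[T_{k-1},T_k]$. Put $\xi_{i,0}=\xi_{i,N}=0$, and let the other $\xi_{i,k}$ be independent and uniform in the ball of radius $\rho$. On $I_k$ define
\[
\tilde\gamma_i=\gamma_i+(1-\chi_k)\,\xi_{i,k-1}+\chi_k\,\xi_{i,k},\qquad\chi_k(t)=\chi\Big(\frac{t-T_{k-1}}{|I_k|}\Big).
\]
All these curves lie in a fixed compact set. By \eqref{chart}, there is $C_0$ such that Euclidean distance at least $C_0r$ between them implies Riemannian distance at least $3r$. Let $A_{ijk}$ be the event that $|\tilde\gamma_i-\tilde\gamma_j|<C_0r$ somewhere on $I_k$. It can occur only if $\gamma_i,\gamma_j$ have an encounter on $I_k$, and then $1<k<N$.

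Consider such an encounter, and put $g=\gamma_i-\gamma_j$. Let $I'$ be the smallest closed interval containing all $t\in I_k$ with $|g(t)|\le3\rho$. The event $A_{ijk}$ can only take place on $I'$. If $|I'|>0$, the mean of $\dot g$ on $I'$ has norm at most $6\rho/|I'|$. By (G2), $|\dot g|\le7\rho/|I'|$ on $I'$, so $\tilde\gamma_i-\tilde\gamma_j$ has speed at most $C\rho/|I'|$ there.

Hence $A_{ijk}$ forces $|\tilde\gamma_i-\tilde\gamma_j|\le2C_0r$ at one of $O(\rho/r)$ fixed times. This is also true if $I'$ is a point. At each such time one of the weights $\chi_k$, $1-\chi_k$ is at least $\frac12$, so the probability is $O((r/\rho)^n)$. Therefore
\[
\Prob(A_{ijk})\le C(r/\rho)^{n-1}\le CL^{-2}.
\]
Each of these events shares a variable with at most $6L$ others. The Lov\'asz local lemma \cite{EL} says that all the events can be avoided if the product of these two bounds is at most $1/4$. This holds for small $r$, and we fix offsets avoiding them all.

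It remains to remove the corners between stages. Fix a smooth increasing bijection $\sigma:[0,T]\to[0,S]$ with $\dot\sigma(0)=\dot\sigma(T)=1$, and with $\dot\sigma=0$ wherever $\sigma\in\{1,\dots,S-1\}$. Put $q_i=\tilde\gamma_i\circ\sigma$. These curves are $C^1$ and have the required boundary data. They avoid collision because all agents use the same $\sigma$. Their speeds are bounded, since $\rho\le w$. Moreover,
\[
|\ddot q_i|\le\dot\sigma^2|\ddot{\tilde\gamma}_i\circ\sigma|+C,\qquad |\ddot{\tilde\gamma}_i|\le|\ddot\gamma_i|+C\rho/|I_k|^2\ \text{ on }I_k .
\]
Both bounds now follow from Proposition \ref{reference}, from \eqref{chart}, and from the inequality $\dot\sigma^4\le C\dot\sigma$.\hfill$\square$

\section{A lower bound for the energy}\label{sec:lower}

We show that the energy $E$ must be spent during the initial interval $[0,\tau]$, whatever the final conditions are. The next proposition contains Theorem \ref{main}(ii).

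\begin{proposition}\label{lower}
Assume $(K_{n+1})$, and let $\beta>n-\frac12$ and $\epsilon>0$. With high probability, every family of at least $\alpha s$ curves of class $H^2$ that has the prescribed initial states and avoids collision with tolerance $r$ satisfies
\[
\sum_i\int_0^\tau\Big\|\frac{D^2q_i}{dt^2}\Big\|^2dt\ge r^\epsilon Es .
\]
\end{proposition}

A cheaper motion would be almost straight on some interval much longer than $\ell$. It would then produce non-colliding lines close to many of the random free motions. Two lemmas will exclude this.

Put $\kappa=r^\eta$, where $\eta>0$ is fixed and so small that
\[
\kappa^{14}\ge r^\epsilon,\qquad\varphi^{1/3}\le\kappa^4,\qquad\tau\le\kappa^{14}E .
\]
The last condition can be met because $E/\tau=\varphi^4/r^2$ is a negative power of $r$. Put $\Delta=\kappa b$ and $W=\kappa^{-3}\ell$. Then
\begin{equation}\label{scales2}
r\le\Delta\le b\le W\le\kappa\tau,\qquad\theta W\le\Delta,\qquad\Delta\theta=\kappa r .
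\end{equation}

Fix constants $M\ge1$ and $c_0>0$, and let $\mathcal B=[-M,M]^{2n}$. A \textit{cell} is the product of a $\Delta$-cube of positions and a $\theta$-cube of velocities. Its volume is $(\kappa r)^n$. Two distinct lines \textit{conflict} if $|z(t)-z'(t)|\le c_0r$ for some $t\in[0,W]$.

\subsection{Counting conflicts}

\begin{lemma}\label{conflicts}
For each $a>0$ there is $c>0$ such that any $N\ge a(\kappa r)^{-n}$ lines of $\mathcal B$ lying in distinct cells include at least $cN^2/(\kappa s)$ ordered conflicting pairs.
\end{lemma}

\textit{Proof:} Call the $c_1r$-cubes of space-time \textit{boxes}. We choose $c_1$ so small that boxes have diameter at most $r$, and that two lines of $\mathcal B$ passing through one box during $[0,W]$ conflict. Call a pair of lines \textit{fast} if their velocities differ by at least $\kappa$.

Fix an interval $[t_0,t_0+b]\subset[0,W]$. Divide the lines into groups according to the $\Delta$-cube containing $z(t_0)$ and the $\kappa$-cube containing $\dot z$. Within a group $G$, lines with velocities in the same $\theta$-cube have initial positions within $C(\Delta+\theta W)\le C\Delta$ of each other. Since they lie in distinct cells, there are boundedly many of them. So $G$ contains at least $c|G|$ lines with velocities in distinct $\theta$-cubes.

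Translate this group to the origin and dilate space-time by $1/b$. Velocities are unchanged, and the length $r$ becomes $\theta$. Since $\kappa^{1/2}$ is a fixed positive power of $\theta$, Lemma \ref{kakeya} shows that $G$ meets at least $c\kappa^{1/2}|G|\,b/r$ boxes during the interval.

Let $\nu(Y)$ be the number of groups meeting the box $Y$ during the interval. Then
\[
\sum_Y\nu(Y)\ge c\kappa^{1/2}Nb/r,
\]
while at most $Cr^{-n}b/r$ boxes are met. The mean of $\nu$ over those boxes is thus at least $c\kappa^{1/2}Nr^n\ge c\kappa^{1/2-n}$, which tends to infinity.

Two lines through $Y$ that do not form a fast pair are within $C(r+\kappa b)\le C\Delta$ of each other at time $t_0$. Given one of them, the other therefore belongs to one of boundedly many groups. Choosing one line through $Y$ from each group, we find at least $\nu(Y)(\nu(Y)-C)$ ordered fast pairs through $Y$. By the Cauchy--Schwarz inequality and the size of the mean,
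\[
\sum_Y\nu(Y)(\nu(Y)-C)\ge c\kappa N^2r^{n-1}b .
\]

Sum this over $\lfloor W/b\rfloor$ consecutive intervals. Each box meets at most two of them. A fast pair stays within distance $c_0r$ for a time at most $Cr/\kappa$, so it shares at most $C/\kappa$ boxes. The number of ordered conflicting pairs is therefore at least
\[
c\kappa^2N^2r^{n-1}W=c\kappa^{-1}N^2r^{n-1}\ell\ge\frac{c'N^2}{\kappa s}.\tag*{$\square$}
\]

\subsection{Families without conflicts}

Let $\mathcal L=\mathcal B\cap r^2\Z^{2n}$, so that $\log|\mathcal L|\le CL$. We adapt the algorithm of \cite{KW} by giving each occupied cell the same weight.

\begin{lemma}\label{containers}
For each $a>0$ there is a collection $\mathcal C$ of at most $\exp(C\kappa L^2s)$ subsets of $\mathcal L$, each meeting at most $2a(\kappa r)^{-n}$ cells, such that every conflict-free subset of $\mathcal L$ lies in a member of $\mathcal C$.
\end{lemma}

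\textit{Proof:} Let $\Gamma(z)$ be the set of lines in conflict with $z$. For $A\subset\mathcal L$ and a cell $P$, write $A_P=A\cap P$. Suppose that $A$ meets $N\ge a(\kappa r)^{-n}$ cells. Choose one line uniformly and independently from each nonempty $A_P$, and take expectations in Lemma \ref{conflicts}. It follows that some $z\in A$ satisfies
\begin{equation}\label{degree}
\sum_{P:\,A_P\ne\emptyset}\frac{|\Gamma(z)\cap A_P|}{|A_P|}\ge\frac{cN}{\kappa s}.
\end{equation}
Let $z(A)$ be the first such line in a fixed ordering of $\mathcal L$.

Given a conflict-free set $\mathcal I\subset\mathcal L$, start from $A=\mathcal L$ and $\mathcal F=\emptyset$. While $A$ meets at least $a(\kappa r)^{-n}$ cells, remove $z=z(A)$ from $A$. If $z\in\mathcal I$, also add $z$ to $\mathcal F$ and remove $\Gamma(z)$ from $A$. The inclusion $\mathcal I\subset A\cup\mathcal F$ holds throughout.

The quantity $\Phi=\sum_P\log(1+|A_P|)$ is nonnegative, never increases, and starts below $CL(\kappa r)^{-n}$. Removing $k$ elements of $A_P$ lowers it by at least $k/(2|A_P|)$. By \eqref{degree}, each addition to $\mathcal F$ lowers $\Phi$ by at least $c(\kappa r)^{-n}/(\kappa s)$. Hence $|\mathcal F|\le C\kappa Ls$, which is $o((\kappa r)^{-n})$. So the final set $A\cup\mathcal F$ meets at most $2a(\kappa r)^{-n}$ cells.

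Running the procedure with the final $\mathcal F$ in place of $\mathcal I$ reproduces every step. Thus $\mathcal F$ determines $A\cup\mathcal F$. There are at most $\exp(C\kappa L^2s)$ choices of $\mathcal F$, and we let $\mathcal C$ consist of the resulting sets.\hfill$\square$

\vspace{.3cm}
\textit{Proof of Proposition \ref{lower}:} Choose a relatively compact Borel set $Z\subset TO$ which has probability at least $1-\alpha/8$ for the initial state, and on which the initial density is at most a constant $M_0$. With high probability at most $\alpha s/4$ agents start outside $Z$. We assume this from now on. For an agent starting in $Z$ and a time $t_0$, let
\[
z_i^{t_0}=(q_i^0+t_0v_i^0,\ v_i^0).
\]
The map from the initial state to $z_i^{t_0}$ preserves volume.

Suppose that a family violates the proposition. Its total is then less than $\kappa^{14}Es$. By Markov's inequality, at least $\alpha s/2$ of its agents start in $Z$ and satisfy $\int_0^\tau\|D^2q_i/dt^2\|^2dt\le4\kappa^{14}E/\alpha$. Their speeds change by at most $C\sqrt{E\tau}=C\theta$ on $[0,\tau]$. They therefore keep bounded speed and stay in a fixed compact subset of $O$. By \eqref{chart} and $\tau\le\kappa^{14}E$,
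\begin{equation}\label{cheap}
\int_0^\tau|\ddot q_i|^2dt\le C\kappa^{14}E .
\end{equation}

Consider the intervals $[t_0,t_0+W]\subset[0,\tau]$ with $t_0\in W\Z$. By averaging, there is one on which at least $\alpha s/4$ of these agents satisfy $\int|\ddot q_i|^2dt\le C\kappa^{14}EW/\tau$. On that interval, each of them differs from its tangent line at $t_0$ by at most
\[
CW^{3/2}\big(\kappa^{14}EW/\tau\big)^{1/2}=C\kappa^7W^2r/\ell^2=C\kappa r .
\]
Round each state $(q_i(t_0),\dot q_i(t_0))$ to a nearest point $\hat z_i$ of $r^2\Z^{2n}$. We take $M$ large and $c_0$ small, depending only on $Z$ and the chart. Since the agents avoid collision, the lines $\hat z_i$ then form a conflict-free subset of $\mathcal L$.

By \eqref{cheap} and \eqref{scales}, the line $\hat z_i$ differs from $z_i^{t_0}$ by at most
\[
C\kappa^7b+Cr^2\le\Delta\ \text{ in position},\qquad C\kappa^7\theta+Cr^2\le\theta\ \text{ in velocity}.
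\]
For $A\in\mathcal C$, let $A^+$ be the union of the cells meeting $A$ and their neighbors. We have shown that, for some $t_0$ and some $A\in\mathcal C$, at least $\alpha s/4$ agents start in $Z$ and have $z_i^{t_0}\in A^+$.

This event is unlikely. The volume of $A^+$ is at most $2\cdot3^{2n}a$. Choose $a$ in Lemma \ref{containers} so that $2\cdot3^{2n}aM_0\le\alpha/8$. For fixed $t_0$ and $A$, each agent then has the stated property with probability at most $\alpha/8$, independently of the others. By Hoeffding's inequality, the probability that at least $\alpha s/4$ agents have it is at most $\exp(-\alpha^2s/32)$. The collection $\mathcal C$ is deterministic, so the total probability is at most
\[
\frac\tau W\exp\Big(C\kappa L^2s-\frac{\alpha^2s}{32}\Big)\longrightarrow0.\tag*{$\square$}
\]

\section{Artificial potentials and examples}\label{sec:cons}

For a team $\mathcal U$ with the complete graph and a symmetric potential $V\ge0$, the functional of \cite{GC} is
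\[
J(q)=J_0(q)+\frac14\sum_{i\ne j}\int_0^TV(q_i,q_j)\,dt .
\]
It has minimizers when $V$ is smooth \cite[Section 4]{GC}.

\begin{corollary}
With high probability there are a team of at least $\alpha s$ agents and a smooth potential such that all minimizers of $J$ avoid collision with tolerance $r$, and $\min J\le s(C+L^CE)$. Under the assumptions of Theorem \ref{main}(ii), with high probability, every team of at least $\alpha s$ agents and every nonnegative potential admitting a collision-free minimizer satisfy $\min J\ge sr^\epsilon E$.
\end{corollary}

\textit{Proof:} The second claim follows from $J\ge J_0$. For the first, we use the family of Proposition \ref{upper} as the reference trajectory in the argument of \cite[Section 5.1]{GC}. Choose a smooth symmetric $V\ge0$ that vanishes where $d\ge3r$ and is at least $H$ where $d\le2r$. The potential vanishes along the reference trajectory, so $\min J\le s(C+L^CE)$ for every $H$. The speeds of minimizers are therefore bounded independently of $H$. A pair coming within distance $r$ would stay within distance $2r$ for a time bounded below independently of $H$. For large $H$ this contradicts the bound on $\min J$.\hfill$\square$

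\begin{remark}
A uniform bound on the acceleration, which is one of the constraints considered in \cite[Section 5.2]{GC}, has a different threshold. Since $r/\ell^2=\varphi^2/r$, the curves of Proposition \ref{upper} have bounded acceleration when $\beta<n-\frac12$. When $\beta>n-\frac12$ and $(K_{n+1})$ holds, Proposition \ref{lower} forces some acceleration of size at least $r^{\epsilon}\varphi^2/r$, which is unbounded for small $\epsilon$. For $n-\frac12<\beta<n-\frac38$, the agents thus need unbounded acceleration but only bounded energy.
\end{remark}

We end with the two manifolds used in the simulations of \cite{GC}. On $S^2$, as on every complete surface, the critical number of agents is $r^{-13/8+o(1)}$. For $13/8<\beta<2$ the least energy per agent is $s^{8/3}r^{13/3+o(1)}$. In $\R^3$ the energy per agent is bounded for all $\beta<21/8$. Granting the result of \cite{OAI}, this exponent is sharp, and the energy per agent is $s^{8/3}r^{7+o(1)}$ for $21/8<\beta<3$.

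\end{document}
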